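# On Learning from Overlapping Tensor-structured Data: Low-rank Classifiers Beat Chance on Pure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor samples are often overlapping windows of one recording, split at random into training and test sets. We analyze this protocol in high dimension. Under white noise, it evaluates the vectorized matched filter and ridge classifiers correctly. A rank constraint on the weights destroys this property. For every tensor order and every fixed rank, the CP-based matched filter reports an error strictly below 1/2 on pure noise, already when consecutive windows overlap by half. This error decays exponentially in the overlap factor. For matrix data we compute it exactly, with or without a rank-one signal. Under heavy overlap the CP regressor also appears to classify noise. As a consequence, the protocol can prefer a useless low-rank classifier to a nearly perfect vectorized one.

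## 1. Introduction

Brain signals and other multi-sensor measurements are acquired as long recordings. To obtain samples, one slides a window along the time axis. Each sample is then a tensor with one time mode and one or several sensor modes, and it is natural to learn a classifier whose weights have low CANDECOMP/PARAFAC (CP) rank (Zhou et al., 2013).

The benefit of this constraint was quantified by Anonymous (n.d.), using the spiked tensor results of Seddik et al. (2021). For independent samples with a rank-one mean, a rank-one approximation of the matched filter needs far fewer samples than the matched filter itself. That work also finds that a CP regressor outperforms ridge regression on brain recordings. The samples of this experiment are not independent, however. They are windows that overlap by 98%, split at random. This leads to our question: *can a low-rank classifier show such a gain when the recording contains no signal at all?*

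Random splitting of windowed data is known to inflate accuracy (Hammerla & Plötz, 2015; Benerradi et al., 2023; Tello et al., 2024). The usual explanation is that test samples resemble training samples, which a flexible model memorizes. Shulman (2026) formalizes this for recording-specific nuisance features, and Li (2026) illustrates it with a nearest-neighbor rule on noise. Roth (2026) observes that leakage from duplicates grows with model capacity. The closest exact analysis is that of Atanasov et al. (2024), who treat ridge regression with correlated training and test samples under a separable covariance.

These results do not cover our setting. Two overlapping windows of white noise are nearly orthogonal, since their common entries occupy different positions. Their covariance is a shift and is not separable. We find that *unconstrained ridge regression does not leak, and that reducing its capacity through a rank constraint creates a leak.* We are not aware of an earlier description of this effect. Our contributions are the following.

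1. For tensors of any order, we characterize the error reported by the CP-based matched filter on noise, and deduce that random splitting can reverse the ranking of classifiers (§5.1).
2. For matrices, we give explicit limits of its reported and true errors (§5.2).
3. We prove that the error reported by the CP regressor on noise vanishes as the overlap grows (§5.3).

**Notations:** Tensors are written in bold. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor, and the operator norm of a matrix written in plain type, whose Frobenius norm is $\|\cdot\|_F$. A *standard* tensor has i.i.d. $\mathcal N(0,1)$ entries. $Q$ is the Gaussian tail function. Random quantities converge in probability, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line.

## 2. Tensor operations

We work in $\mathbb R^{p_1\times\cdots\times p_k}$ with $k\ge2$ and set $d=\prod_jp_j$. The product with a matrix along mode $j$ is denoted $\times_j$.

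**Blocks:** The last mode is time, and $p_k=Ls$. We split a tensor along time into $L$ blocks of length $s$, as $\mathbf A=[\mathbf A_1,\dots,\mathbf A_L]$. For $B\in\mathbb R^{L\times L}$, the tensor $\mathbf AB$ has blocks $(\mathbf AB)_l=\sum_j\mathbf A_jB_{jl}$.

**Rank-$r$ approximation:** Let $\mathcal T_r$ be the closure of the set of tensors of CP rank at most $r$. It is stable under linear maps along any mode. Define the norm

$$\|\mathbf A\|_{(r)}=\max\{\langle\mathbf A,\mathbf T\rangle:\mathbf T\in\mathcal T_r,\ \|\mathbf T\|=1\}.$$

The maximizers are the normalized best approximations of $\mathbf A$ in $\mathcal T_r$. We always select them measurably. An element of $\mathcal T_r$ has multilinear ranks at most $r$, so it is a sum of $r^{k-1}$ orthogonal rank-one tensors. These facts give

$$\|\mathbf A\|_{(r)}\le r^{(k-1)/2}\|\mathbf A\|_{(1)},\qquad\|\mathbf AB\|_{(r)}\le\|B\|\,\|\mathbf A\|_{(r)}.\tag{1}$$

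**Slice projector:** Given $\mathbf T\in\mathcal T_r$, let $P$ project each time slice of a tensor orthogonally onto the span of the time slices of $\mathbf T$. Every $P\mathbf A$ has the form $\mathbf T\times_kB$. Hence

$$\|P\mathbf A\|\le\|\mathbf A\|_{(r)},\quad\text{and}\quad P\mathbf A=\|\mathbf A\|_{(r)}\mathbf T\ \text{ if $\mathbf T$ is a maximizer for }\mathbf A.\tag{2}$$

The second statement is the equality case of $\langle\mathbf A,\mathbf T\rangle\le\|P\mathbf A\|$.

## 3. Data model: overlapping random tensors

The noise consists of independent standard *frames* $\mathbf Z_\tau\in\mathbb R^{p_1\times\cdots\times p_{k-1}\times s}$, $\tau\in\mathbb Z$. Here $s$ is the stride. A window contains $L$ frames, and we call $L$ the *overlap factor*.

The $N$ window positions form a set $\mathcal I\subset\mathbb Z$, which is a union of intervals (*trials*) at mutual distance at least $L$. The labels $y_t\in\{\pm1\}$ are deterministic and constant on each trial. The samples are

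$$\mathbf X_t=y_t\mathbf M+[\mathbf Z_t,\dots,\mathbf Z_{t+L-1}],\qquad\mathbf M=[\mathbf M_0,\dots,\mathbf M_0],\qquad t\in\mathcal I,$$

with $\mathbf M_0$ deterministic. *Pure noise* means $\mathbf M=0$.

Each window is used for training independently with probability $\rho$, and for testing otherwise. Let $\xi_t$ be the training indicator, with $\xi_t=0$ outside $\mathcal I$, and let $n=\sum_t\xi_t$. The *reported* error of weights $\mathbf T$, and their *true* error on a new recording, are

$$\hat{\mathcal E}(\mathbf T)=\frac1{N-n}\sum_{t\in\mathcal I}(1-\xi_t)\,\mathbb 1\{y_t\langle\mathbf T,\mathbf X_t\rangle\le0\},\qquad\mathcal E(\mathbf T)=Q\Big(\frac{\langle\mathbf T,\mathbf M\rangle}{\|\mathbf T\|}\Big).$$

The *exposure* of a test window measures its overlap with the training set:

$$S_t=\frac1{\rho L(L-1)}\sum_{l\ne l'}\xi_{t+l-l'}=\frac1{\rho(L-1)}\sum_{0<|j|<L}\Big(1-\frac{|j|}L\Big)\xi_{t+j}.$$

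Let $S$ be the same sum formed with i.i.d. Bernoulli$(\rho)$ variables, so that $\mathbb ES=1$. We write $\mathbb E_S$ for the expectation over $S$ alone. Finally, let $e=L^{-1/2}(1,\dots,1)^\top$ and

$$K=(1-\rho)I+\rho L\,ee^\top.$$

Its eigenvalues are $\kappa_1=1+\rho(L-1)$, with eigenvector $e$, and $\kappa_2=1-\rho$.

## 4. Random tensor theory

We recall the results on which the proofs rest.

### 4.1. Gaussian tensors

**Theorem 4.1** (see Yang, 2021). *A standard tensor $\mathbf Y$ satisfies $\mathbb E\|\mathbf Y\|_{(1)}\le\sum_j\sqrt{p_j}$.*

Each $\|\mathbf Y\|_{(r)}$ is a 1-Lipschitz function of $\mathbf Y$, so its variance is at most one.

### 4.2. Sample covariance matrices

For $c_1,c_2>0$ and a positive definite $K'\in\mathbb R^{L\times L}$, define

$$\psi_{K'}(x)=\frac{c_1}x+\frac{c_2}L\operatorname{tr}\big[K'(I-xK')^{-1}\big],\qquad0<x<1/\|K'\|.$$

This function is strictly convex and has a unique minimizer $x_*(K')$.

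**Theorem 4.2** (Silverstein & Choi, 1995; Bai & Silverstein, 1998; Knowles & Yin, 2017). *Let $\hat\Sigma=N^{-1}\sum_{i\le p_1}\zeta_i\zeta_i^\top$ with independent $\zeta_i\sim\mathcal N(0,K'\otimes I_s)$, where $p_1/N\to c_1$ and $Ls/N\to c_2$. Any fixed number of the largest eigenvalues of $\hat\Sigma$ converge to $\psi_{K'}(x_*)$. For $0<x<x_*$ and deterministic vectors $v$ of bounded norm,*

$$\psi_{K'}(x)\,v^\top\big(\psi_{K'}(x)I-\hat\Sigma\big)^{-1}v-v^\top(I-xK'\otimes I_s)^{-1}v\to0.$$

### 4.3. Classical inequalities

We use Sudakov's minoration, symmetrization and the contraction principle (Ledoux & Talagrand, 1991). We also use Gebelein's inequality: functions of two jointly Gaussian variables have correlation at most that of the variables, in absolute value. Finally, on $SO(m_1)\times SO(m_2)$ with the Frobenius metric, a 1-Lipschitz function deviates from its Haar mean by more than $u$ with probability at most $2e^{-c\min(m_1,m_2)u^2}$ (Meckes, 2019).

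## 5. Main results

The following assumption is in force throughout.

**Assumption 5.1** (Growth rate). The parameters $k\ge2$, $L\ge2$ and $\rho\in(0,1)$ are fixed. As $N\to\infty$, $p_j/N\to c_j\in(0,\infty)$ for all $j$, and the number of trials is $o(N)$.

### 5.1. On matched filters of any order

The matched filter is $\mathbf W=n^{-1/2}\sum_t\xi_ty_t\mathbf X_t$. The ridge classifier $\mathbf W_\lambda$ minimizes

$$J(\mathbf T)=\sum_t\xi_t\big(y_t-\langle\mathbf T,\mathbf X_t\rangle\big)^2+\lambda\|\mathbf T\|^2$$

over all tensors. We omit the intercept because the class means are opposite, and we set $\mathbf W_\infty=\mathbf W$. These classifiers provide an elementary baseline.

**Proposition 5.2** (Performance of the vectorized classifiers). *Suppose $\|\mathbf M\|^2\sqrt{\rho N/d}\to\beta\in[0,\infty)$. For any deterministic sequence $\lambda\in(0,\infty]$, both $\hat{\mathcal E}(\mathbf W_\lambda)$ and $\mathcal E(\mathbf W_\lambda)$ converge to $Q(\beta)$.*

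*Proof.* See Appendix A.2. □

In particular, these classifiers report an error of 1/2 on pure noise.

**CP-based approach:** The CP-based matched filter $\mathbf T_r$ is the normalized best approximation of $\mathbf W$ in $\mathcal T_r$. The case $r=1$ is Algorithm 1 of Anonymous (n.d.).

**Proposition 5.3** (Performance of the CP-based matched filter on noise). *Suppose that either (a) $r$ is fixed, or (b) $k=2$ and $1\le r\le(1-\varepsilon)\min(p_1,p_2)$ for a fixed $\varepsilon>0$. Suppose $\|\mathbf M\|_{(r)}\to0$, as holds for pure noise. Then $\mathcal E(\mathbf T_r)\to1/2$, whereas*

$$\hat{\mathcal E}(\mathbf T_r)=\mathbb E_S\,Q(\vartheta_NS)+o_P(1)$$

*for random variables $\vartheta_N$, and the following hold.*

1. *There is $c>0$, independent of $N$ and $\mathbf M$, such that $\vartheta_N\ge c\sqrt r$ w.h.p. The reported error thus stays below a constant smaller than 1/2.*
2. *In case (a), there is $C$, depending on $k,r,\rho,(c_j)$ but not on $L$, such that w.h.p.*
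$$\Big|\vartheta_N-\sqrt{L/N}\;\mathbb E\|\mathbf Z_1\|_{(r)}\Big|\le\frac C{\sqrt L}\qquad\text{and}\qquad\hat{\mathcal E}(\mathbf T_r)\le Ce^{-L/C}.$$
3. *In case (b), if $r\to\infty$, then $\hat{\mathcal E}(\mathbf T_r)\to\frac12(1-\rho)^{2L-2}$.*

*Proof.* See Appendix A.3. □

The mechanism is as follows. Block $l$ of $\mathbf W$ contains the frame $\mathbf Z_{t+l-1}$ only if window $t$ was used for training. The matched filter therefore never compares a test frame with itself. However, the blocks of $\mathbf W$ have limiting correlation matrix $K$. A low-rank approximation favors its top eigenvector $e$, and so partly averages the blocks. This copies each training frame to every position, including the one it occupies in a test window.

The limit in item 3 is the smallest possible on pure noise. A fraction $(1-\rho)^{2L-2}$ of the test windows is independent of the training data, and any learned weights misclassify at least half of those on average. Thus *a truncated SVD retaining 99% of the singular values labels almost every exposed window correctly, while retaining all of them gives chance level.*

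**Corollary 5.4** (Reversal of the ranking). *Fix $k,r,\rho,(c_j)$ and $\delta\in(0,1/2)$. For every large enough $L$ there is a signal $\mathbf M$ such that*

$$\mathcal E(\mathbf W_\lambda)\to\delta,\qquad\mathcal E(\mathbf T_r)\to\tfrac12,\qquad\text{and yet}\qquad\hat{\mathcal E}(\mathbf T_r)<\hat{\mathcal E}(\mathbf W_\lambda)\ \text{ w.h.p.}$$

*For any given $L\ge2$, the same holds if $\delta$ is close enough to 1/2.*

*Proof.* See Appendix A.4. □

### 5.2. On matrix-valued data

For $k=2$, write $\psi=\psi_K$, that is,

$$\psi(x)=\frac{c_1}x+\frac{c_2}L\Big[\frac{\kappa_1}{1-x\kappa_1}+\frac{(L-1)\kappa_2}{1-x\kappa_2}\Big].$$

**Proposition 5.5** (Exact reported and true errors). *Let $k=2$ and $\|\mathbf M\|\to\gamma\in[0,\infty)$. Suppose that either $r=1$ and $\mathbf M$ has rank at most one, or $r$ is fixed and $\mathbf M=0$. Set*

$$x=\min\Big\{x_*(K),\ \frac{c_1}{\rho\gamma^2+c_1\kappa_1}\Big\},\qquad\alpha=-\frac{x^2\psi'(x)}{c_1}\ge0.$$

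*Then $\mathcal E(\mathbf T_r)\to Q(m)$ and $\hat{\mathcal E}(\mathbf T_r)\to\mathbb E_S\,Q(m+\vartheta S)$, where*

$$m=\gamma^2\alpha\sqrt{\frac\rho{\psi(x)}},\qquad\vartheta=(L-1)\sqrt{\frac{r\rho}{\psi(x)}}\,\Big\{c_1\alpha+\frac{c_2}L\Big[\frac1{(1-x\kappa_1)^2}-\frac1{(1-x\kappa_2)^2}\Big]\Big\}.$$

*Proof.* See Appendix A.5. □

Setting $L=1$ in these formulas gives $\vartheta=0$ and the known error for independent samples. For $L\ge2$ we always have $\vartheta>0$, so the reported error is too small at every signal strength. The true margin $m$ vanishes below the phase transition, where $x=x_*$, but the spurious margin $\vartheta$ persists.

For example, take pure noise, $L=2$ and $\rho=c_1=c_2=1/2$. Then $x\approx0.388$ and $\vartheta\approx0.484$ for $r=1$. The reported error is $\frac18+\frac12Q(\vartheta)+\frac14Q(2\vartheta)\approx0.32$.

### 5.3. On the CP regressor

The CP regressor $\mathbf W_{\lambda,r}$ is a global minimizer of $J$ over $\mathcal T_r$.

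**Proposition 5.6** (Performance of the CP regressor on noise). *Let $\mathbf M=0$ and let $r$ be fixed. Suppose that either (a) $\lambda/N\to\ell\in(0,\infty)$, or (b) $\rho<c_1$ and $0<\lambda\le N$. Then, for a constant $C$ independent of $L$,*

$$\limsup_{N\to\infty}\ \mathbb E\,\hat{\mathcal E}(\mathbf W_{\lambda,r})\le\frac C{\sqrt L}.$$

*Proof.* See Appendix A.6. □

Case (b) covers a fixed $\lambda$ when training samples are few. With the same data and the same penalty, removing the rank constraint returns the reported error to 1/2.

## 6. Consequences for experiments on real data

The experiment of Anonymous (n.d.) uses about $N=700$ windows with $p_1=8$ channels and $p_2=150$ time steps. Its overlap factor is $L=50$, and one of its training fractions is $\rho=0.2$. For these values, the formula of Proposition 5.5 with $r=1$ and no signal gives $\vartheta\approx0.75$. The corresponding reported error is about 0.23, against 0.5 for the vectorized classifiers.

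This figure is an evaluation of an asymptotic formula, and we have run no experiments. The dimensions $p_1=8$ and $s=3$ are small. In particular, the growth of $\vartheta$ with $r$ should not be extrapolated to them, since rank 8 is already unconstrained. Real recordings are also autocorrelated. We therefore do not claim that the observed gain is spurious. Our results show that such a gain, under this protocol, does not establish a low-rank signal. In our model the bias disappears if only windows with $S_t=0$ are tested, as in the gapped validation of Burman et al. (1994).

## 7. Concluding remarks

A rank constraint lets a linear classifier exploit overlap that is invisible to its unconstrained version. The resulting bias affects the two methods unequally and can invert their comparison. Two quantitative questions remain open. For $k\ge3$ we determine $\vartheta_N$ only up to $O(L^{-1/2})$. For the CP regressor we obtain a bound that is informative only for large $L$.

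## References

Anonymous. On learning from tensor-structured data: a random tensor theory approach. Manuscript submitted to ICML, n.d.

Atanasov, A., Zavatone-Veth, J. A., and Pehlevan, C. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.

Bai, Z. D. and Silverstein, J. W. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.*, 26, 1998.

Benaych-Georges, F. and Nadakuditi, R. R. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227, 2011.

Benerradi, J., Clos, J., Landowska, A., Valstar, M. F., and Wilson, M. L. Benchmarking framework for machine learning classification from fNIRS data. *Front. Neuroergon.*, 4, 2023.

Burman, P., Chow, E., and Nolan, D. A cross-validatory method for dependent data. *Biometrika*, 81, 1994.

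Ding, J., Eldan, R., and Zhai, A. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, 43, 2015.

El-Yaniv, R. and Pechyony, D. Transductive Rademacher complexity and its applications. *J. Artif. Intell. Res.*, 35, 2009.

Hammerla, N. Y. and Plötz, T. Let's (not) stick together: pairwise similarity biases cross-validation in activity recognition. *UbiComp*, 2015.

Knowles, A. and Yin, J. Anisotropic local laws for random matrices. *Probab. Theory Relat. Fields*, 169, 2017.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, J. The impossible trinity of time-series validation. arXiv:2609.29530, 2026.

Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Roth, S. Which leakage types matter? arXiv:2604.04199, 2026.

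Seddik, M. E. A., Guillaud, M., and Couillet, R. When random tensors meet random matrices. arXiv:2112.12348, 2021.

Shulman, D. How much do RF drone benchmarks overstate? arXiv:2607.01025, 2026.

Silverstein, J. W. and Choi, S.-I. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

Tello, A., Degeler, V., and Lazovik, A. Too good to be true: accuracy overestimation in (re)current practices for human activity recognition. *PerCom Workshops*, 2024.

Yang, Y. On the largest singular value/eigenvalue of a random tensor. arXiv:2106.07433, 2021.

Zhou, H., Li, L., and Zhu, H. Tensor regression with applications in neuroimaging data analysis. *J. Amer. Statist. Assoc.*, 108, 2013.

## A. Proofs

### A.1. Conditioning on the matched filter

Put $a_t=\xi_ty_t$, with $a_t=0$ outside $\mathcal I$. Define $A_{\tau l}=n^{-1/2}a_{\tau-l+1}$ and $K_N=A^\top A$. Overlapping windows have the same label, so $(K_N)_{ll'}=n^{-1}\sum_t\xi_t\xi_{t+l-l'}$.

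All but $o(N)$ windows lie at distance at least $L$ from the ends of their trial. The law of large numbers for finitely dependent variables gives $n/N\to\rho$ and $K_N\to K$. It also shows that the empirical law of $S_t$ over test windows converges to the law of $S$, on a fixed finite set. Passing to subsequences, in A.1–A.5 we treat the split as deterministic with these limits.

The matrix $U=AK_N^{-1/2}$ has orthonormal columns. Hence the blocks $\mathbf Y_j=\sum_\tau U_{\tau j}\mathbf Z_\tau$ form a standard tensor $\mathbf Y$, and

$$\mathbf W=\sqrt n\,\mathbf M+\mathbf YK_N^{1/2}.\tag{3}$$

Define $\Gamma(\mathbf T)\in\mathbb R^{L\times L}$ by $\Gamma_{jl}=\langle\mathbf Y_j,\mathbf T_l\rangle$, where $\mathbf T_l$ is block $l$ of $\mathbf T$. Then $\langle\mathbf YB,\mathbf T\rangle=\langle B,\Gamma(\mathbf T)\rangle$.

**Lemma A.1.** *Let $\mathbf T$ be a unit tensor that is a function of $\mathbf Y$, and let $\Theta=n^{-1/2}K_N^{-1/2}\Gamma(\mathbf T)$. Then*

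$$\hat{\mathcal E}(\mathbf T)=\frac1{N-n}\sum_{t\text{ test}}Q(\mu_t)+o_P(1),\qquad\mu_t=\langle\mathbf T,\mathbf M\rangle+\sum_{l\ne l'}\xi_{t+l-l'}\Theta_{l'l}.$$

*Proof.* Given $\mathbf Y$, the scores $y_t\langle\mathbf T,\mathbf X_t\rangle$ are jointly Gaussian. Since $\mathbb E[\mathbf Z_\tau|\mathbf Y]=\sum_jU_{\tau j}\mathbf Y_j$, their means are

$$\langle\mathbf T,\mathbf M\rangle+y_t\sum_{l,l'}a_{t+l-l'}\Theta_{l'l}.$$

This equals $\mu_t$ for a test window, because $a_t=0$.

Their conditional covariance is $\Sigma_0-\Sigma_1$ with $0\preceq\Sigma_1\preceq\Sigma_0$. Here $\Sigma_0$ is the covariance of the scores when $\mathbf T$ is regarded as deterministic. It has unit diagonal and vanishes for $|t-t'|\ge L$, so $\|\Sigma_0\|\le2L$. Moreover,

$$(\Sigma_1)_{tt}=\sum_j\Big\|\sum_lU_{t+l-1,j}\mathbf T_l\Big\|^2=O(1/n).$$

The conditional error probabilities are thus $Q(\mu_t)+o(1)$, uniformly in $t$. The absolute entries of $\Sigma_0-\Sigma_1$ sum to at most $N\|\Sigma_0-\Sigma_1\|_F\le2LN^{3/2}$. By Gebelein's inequality, $\operatorname{Var}(\hat{\mathcal E}\,|\,\mathbf Y)=O(N^{-1/2})$. □

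### A.2. Proof of Proposition 5.2

Let $G$ be the Gram matrix of the training windows and $y$ their label vector. The noise part of $G$ is a sum of $L$ principal submatrices of the Gram matrix of $O(N)$ independent frames. It therefore equals $dI+O_P(\sqrt{Nd})$ in operator norm. The terms involving $\mathbf M$ have norm $O_P(N\|\mathbf M\|^2+N\|\mathbf M\|)=O_P(\sqrt{Nd})$.

Thus $\Delta=(G-dI)/(d+\lambda)$ has norm $O_P(\sqrt{N/d})$. Up to a positive factor, $\mathbf W_\lambda$ equals

$$\mathbf V=(nd)^{-1/2}\sum_{t\text{ train}}b_t\mathbf X_t,\qquad b=(I+\Delta)^{-1}y.$$

Since $d\ge cN^2$, we have $\|b-y\|=O_P(1)$. It follows that $\|\mathbf V\|\to1$ and

$$\langle\mathbf V,\mathbf M\rangle=\frac{b^\top y\,\|\mathbf M\|^2+O_P(n\|\mathbf M\|)}{\sqrt{nd}}\to\beta.$$

This gives the true error.

Now take any sequence of pairs of non-overlapping test windows. Delete the set $F$ of at most $4L$ training windows that overlap them. Let $\mathbf V'$ and $b'$ be the resulting weights and coefficients, with the same normalization. Then $\mathbf V'$ is independent of the pair and has the same limits as $\mathbf V$. Its two signed scores converge in law to independent $\mathcal N(\beta,1)$ variables.

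We have $\|b_F\|=O_P(1)$, and

$$b_{F^c}-b'=-(I+\Delta_{F^cF^c})^{-1}\Delta_{F^cF}\,b_F$$

has norm $o_P(1)$. For $t\ne t'$, the inner product of two noise windows is a sum of $d$ uncorrelated centered terms of variance one. Hence $\mathbb E\langle\mathbf X_t,\mathbf X_{t'}\rangle^2=O(d)$, even if the windows overlap. Cauchy–Schwarz, applied on $F$ and $F^c$ separately, gives $\langle\mathbf V-\mathbf V',\mathbf X_t\rangle=o_P(1)$ for both test windows.

Only $O(N)$ pairs of windows overlap. The first two moments of $\hat{\mathcal E}$ therefore converge to $Q(\beta)$ and $Q(\beta)^2$. □

### A.3. Proof of Proposition 5.3

Let $\phi=\|\mathbf YK^{1/2}\|_{(r)}$ and $\phi_0=\|\mathbf Y\|_{(r)}$. By (1) and Theorem 4.1, in both cases the quantities $\phi$, $\phi_0$ and $\|\mathbf Y\|_{(2r)}$ are at most $C\sqrt{rN}$, in mean and w.h.p. Their variances are bounded.

**Step 1: correlation increases the norm.** We prove that

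$$\phi^2-\phi_0^2\ge crN\quad\text{w.h.p.}\tag{4}$$

Let $D=O^\top((K-I)\otimes I_s)O$, where $O$ is an independent Haar orthogonal matrix. Then $\operatorname{tr}D=0$, $\mathbb ED=0$ and $\|D\|_F^2=\rho^2(L-1)p_k$. We have $\|\mathbf A\|_{(r)}^2=\max_{\mathbf T\in\mathcal T_r}(2\langle\mathbf A,\mathbf T\rangle-\|\mathbf T\|^2)$. Substituting $\mathbf TK^{1/2}$ for $\mathbf T$ and using rotation invariance shows that $\phi^2$ has the law of

$$\max_{\mathbf T\in\mathcal T_r}\big\langle2\mathbf Y-\mathbf T,\ \mathbf T\times_k(I+D)\big\rangle.$$

Let $\mathbf T^0$ be a best approximation of $\mathbf Y$ in $\mathcal T_r$, and let $\mathbf R=\mathbf Y-\mathbf T^0$. Let $\Pi$ be the orthogonal projector onto the linear space $\{\mathbf T^0\times_1B\}\subset\mathcal T_r$. Optimality gives $\Pi\mathbf R=0$. Choose $\mathbf T=\mathbf T^0+\kappa_1^{-1}\Pi(\mathbf R\times_kD)$ and use $\|I+D\|=\kappa_1$. This gives

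$$\mathbb E\phi^2\ge\mathbb E\phi_0^2+\kappa_1^{-1}\,\mathbb E\|\Pi(\mathbf R\times_kD)\|^2.\tag{5}$$

View the mode-1 slices of $\mathbf R$ and $\mathbf Y$ as matrices $R_i$ and $Y_i$ with $p_k$ columns. Let $(E_a)$ be an orthonormal basis of the span of the corresponding slices of $\mathbf T^0$. Then

$$\|\Pi(\mathbf R\times_kD)\|^2=\sum_{i,a}\langle D,R_i^\top E_a\rangle^2.$$

The orthogonal group acts irreducibly on traceless symmetric matrices. Writing $B^\circ$ for the traceless symmetric part of $B$, we obtain

$$\mathbb E\langle D,B\rangle^2=\frac{2\|D\|_F^2\,\|B^\circ\|_F^2}{(p_k-1)(p_k+2)}.$$

Let $V$ project $\mathbb R^{p_k}$ onto the span of the time fibers of $\mathbf T^0$, and let $V^\perp=I-V$. For $B=R_i^\top E_a$ we have $B=BV$, hence $V^\perp B^\circ V=\frac12V^\perp Y_i^\top E_a$. Therefore

$$\mathbb E_O\|\Pi(\mathbf R\times_kD)\|^2\ge\frac cN\,\Omega,\qquad\Omega=\sum_{i,a}\|V^\perp Y_i^\top E_a\|_F^2.$$

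We claim that $\Omega\ge crN^2$ w.h.p. If $k=2$, then $\Omega=r\sum_{j>r}\sigma_j(\mathbf Y)^2$, where the $\sigma_j$ are the singular values. The claim follows from the Marčenko–Pastur law.

If $k\ge3$, then $r$ is fixed and we keep only $a=1$. Take a singular value decomposition $E_1=\sum_b\sigma_bw_bv_b^\top$, with $\sigma_b>0$ and $\sum_b\sigma_b^2=1$. Then

$$\Omega\ge\sum_b\sigma_b^2\,\|Y(w_b)V^\perp\|_F^2,$$

where $Y(w)\in\mathbb R^{p_1\times p_k}$ is the contraction of $\mathbf Y$ with $w$ along the middle modes. Each $w_b$ is a contraction of $\mathbf T^0$, so it is a unit tensor with multilinear ranks at most $r$.

Such tensors have an $N^{-k}$-net of size $e^{O(N\log N)}$, by their Tucker parametrization. For fixed $w$, $\|Y(w)\|_F^2$ is $\chi^2_{p_1p_k}$ and falls below $p_1p_k/2$ with probability at most $e^{-cN^2}$. A union bound and $\|\mathbf Y\|=O_P(N^{k/2})$ give $\inf_w\|Y(w)\|_F^2\ge cN^2$ w.h.p. On the other hand, uniformly in $w$,

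$$\|Y(w)V\|_F^2\le r\|Y(w)\|^2\le C\|\mathbf Y\|_{(1)}^2=O_P(N).$$

This proves the claim. Now (5) gives $\mathbb E\phi^2-\mathbb E\phi_0^2\ge crN$. Both squares fluctuate by $O_P(\sqrt{rN})$, and (4) follows.

**Step 2: symmetry of near-maximizers.** By (1) and (3),

$$\|\mathbf W-\mathbf YK^{1/2}\|_{(r)}=o_P(\sqrt{rN}).\tag{6}$$

For some deterministic $\delta_N\downarrow0$, the tensor $\mathbf T_r$ therefore lies w.h.p. in

$$\mathcal A=\big\{\mathbf T\in\mathcal T_r:\ \|\mathbf T\|=1,\ \langle\mathbf YK^{1/2},\mathbf T\rangle\ge\phi-\delta_N\sqrt{rN}\big\}.$$

Let $\bar\Gamma$ be the orthogonal projection of $\Gamma$ onto $\operatorname{span}\{I,ee^\top\}$. We prove that

$$\sup_{\mathbf T\in\mathcal A}\|\Gamma(\mathbf T)-\bar\Gamma(\mathbf T)\|=o_P(\sqrt{rN}).\tag{7}$$

We first bound the size of $\mathcal A$ by perturbing the noise, a device familiar from the study of Gaussian near-maximizers (see Ding et al., 2015). Let $\mathbf Y'$ be an independent copy of $\mathbf Y$, and let $\omega=\sup_{\mathbf T\in\mathcal A}\langle\mathbf Y'K^{1/2},\mathbf T\rangle$. For $h>0$,

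$$\sqrt{1+h^2}\;\mathbb E\phi=\mathbb E\|(\mathbf Y+h\mathbf Y')K^{1/2}\|_{(r)}\ge\mathbb E\phi-\delta_N\sqrt{rN}+h\,\mathbb E\omega.$$

Taking $h=\sqrt{\delta_N}$ gives $\mathbb E\omega=o(\sqrt{rN})$. Apply Sudakov's minoration conditionally on $\mathbf Y$, using $K\succeq\kappa_2I$. For each fixed $\eta>0$, the set $\mathcal A$ has an $\eta$-net of size $\exp(o_P(rN))$.

Next, let $O$ be an independent Haar element of $SO(s)\times SO((L-1)s)$, acting on the two eigenspaces of $K\otimes I_s$. Replacing $\mathbf Y$ by $\mathbf Y\times_kO$ preserves its law and replaces $\mathcal A$ by $\mathcal A\times_kO$. It suffices to prove (7) after this rotation.

The entries of $\Gamma(\mathbf T)$ are the traces of the $s\times s$ blocks of $H=Y_{(k)}T_{(k)}^\top$, where $Y_{(k)}$ and $T_{(k)}$ are the mode-$k$ unfoldings. Rotating both tensors replaces $H$ by $OHO^\top$. This leaves $\bar\Gamma$ unchanged, and the Haar mean of the rotated $\Gamma$ is $\bar\Gamma$.

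W.h.p., $\|H\|_F\le C\sqrt N$ uniformly in $\mathbf T$. Indeed, $\|H\|_F\le\|\mathbf Y\|_{(1)}$ if $k=2$, and in general $\langle H,B\rangle=\langle\mathbf Y,\mathbf T\times_kB\rangle\le\phi_0\|B\|$. The rotated entries of $\Gamma$ are thus $C\sqrt N$-Lipschitz in $O$. Each deviates from its mean by more than $\eta\sqrt{rN}$ with probability at most $2e^{-c\eta^2rN}$.

A union bound controls the net. Moving $\mathbf T$ by $\eta$ within $\mathcal A$ changes each entry by at most $\eta\|\mathbf Y\|_{(2r)}\le C\eta\sqrt{rN}$. Since $\eta$ is arbitrary, (7) follows.

**Step 3: the margins.** Define

$$\vartheta_N=n^{-1/2}\big\langle\mathbf Y(K^{1/2}-K^{-1/2}),\mathbf T_r\big\rangle.$$

By (7), $\Theta=\bar\Theta+o_P(\sqrt r)$, where $\bar\Theta=n^{-1/2}K^{-1/2}\bar\Gamma(\mathbf T_r)$. All off-diagonal entries of $\bar\Theta$ are equal. Since $\langle K-I,\bar\Theta\rangle=\vartheta_N$, their value is $\vartheta_N/(\rho L(L-1))$. Hence, uniformly in $t$,

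$$\mu_t=\big(\vartheta_N+o_P(\sqrt r)\big)S_t+o(1).\tag{8}$$

Let $P$ be the slice projector of $\mathbf T_r$. By (2), (4) and (6), $\mathbf T_r=\phi^{-1}P\mathbf YK^{1/2}+o_P(1)$ in norm. Also, $\mathbf Y$ may be replaced by $P\mathbf Y$ in the definition of $\vartheta_N$. Therefore

$$\sqrt n\,\vartheta_N=\phi-\frac{\|P\mathbf Y\|^2}\phi+o_P(\sqrt{rN}),\qquad\|P\mathbf Y\|\le\phi_0.\tag{9}$$

Together with (4), this gives $\vartheta_N\ge c\sqrt r$ w.h.p. The formula for $\hat{\mathcal E}$ now follows from (8) and Lemma A.1. Item 3 follows from $\mathbb P(S=0)=(1-\rho)^{2L-2}$. The true error tends to 1/2 because $|\langle\mathbf T_r,\mathbf M\rangle|\le\|\mathbf M\|_{(r)}$.

**Step 4: large overlap.** Let $r$ be fixed. The tensor $\mathbf G=L^{-1/2}\sum_j\mathbf Y_j$ is a standard frame. Put $g=\sqrt{\rho L}\,\|\mathbf G\|_{(r)}$. Testing against tensors with equal blocks gives $\phi\ge g$. For the slice projector $P'$ of a maximizer for $\mathbf YK^{1/2}$, (2) gives

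$$\phi^2=(1-\rho)\|P'\mathbf Y\|^2+\rho L\|P'\mathbf G\|^2\le\phi_0^2+g^2.$$

So (9) yields $|\sqrt n\,\vartheta_N-g|\le\phi_0^2/g+o_P(\sqrt N)$.

The norm $\|\mathbf G\|_{(r)}$ has bounded variance. It is at least the norm of one mode-1 fiber, which is $(1+o_P(1))\sqrt{p_1}$. Also $\phi_0^2\le CN$ w.h.p., with $C$ independent of $L$. This proves the first bound of item 2, and shows that $\vartheta_N\ge\sqrt{c_1L}-C/\sqrt L$ w.h.p. The second bound follows from Hoeffding's inequality:

$$\mathbb E_SQ(\vartheta_NS)\le\mathbb P(S\le\tfrac12)+Q(\vartheta_N/2)\le e^{-\rho^2(L-1)/4}+Q(\vartheta_N/2).\qquad\square$$

### A.4. Proof of Corollary 5.4

By Theorem 4.1, there are deterministic frames $\mathbf M_0\neq0$ with $\|\mathbf M_0\|_{(1)}/\|\mathbf M_0\|=O(\sqrt{N/d})$. The tensor $\mathbf M$ has the same ratio. Scale it so that $\|\mathbf M\|^2=\beta\sqrt{d/(\rho N)}$, where $Q(\beta)=\delta$. Then $\|\mathbf M\|_{(r)}^2=O(\sqrt{N/d})\to0$.

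Proposition 5.2 gives the limit $\delta$ for both errors of $\mathbf W_\lambda$. Items 2 and 1 of Proposition 5.3 give the two assertions, respectively. □

### A.5. Proof of Proposition 5.5

For $(u,B)$ near $(1,K^{1/2})$, consider the convex function

$$F_N(u,B)=N^{-1/2}\big\|u\sqrt n\,\mathbf M+\mathbf YB\big\|_{(r)}.$$

Write $K'=B^\top B$ and $g=u^2\rho\gamma^2$. If $\gamma=0$, Theorem 4.2 gives $F_N\to\sqrt{r\Lambda}$ with $\Lambda=\psi_{K'}(x_*)$.

If $\gamma>0$, then $r=1$, and we use the usual rank-one perturbation argument (Benaych-Georges & Nadakuditi, 2011). Rotate mode 1 so that $\mathbf M$ is supported on the first row. Let $w$ be the first row of $u\sqrt n\,\mathbf M+\mathbf YB$. Its mean has direction $e\otimes\nu$ for some $\nu\in\mathbb R^s$. Form $\hat\Sigma$ from the other rows, which are independent of $w$.

For $z>\|\hat\Sigma\|$, we have $F_N^2>z$ exactly when $N^{-1}w^\top(zI-\hat\Sigma)^{-1}w>1$. Take $z=\psi_{K'}(x)$ with $x<x_*$. Theorem 4.2 and the law of large numbers give

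$$N^{-1}w^\top(zI-\hat\Sigma)^{-1}w\to1+\frac{g\,e^\top(I-xK')^{-1}e-c_1/x}{\psi_{K'}(x)}.$$

The numerator is strictly increasing in $x$. Its root $x_g$ equals $c_1/(g+c_1\kappa_1)$ when $K'=K$, and depends smoothly on $(g,K')$ nearby. Hence $F_N\to\sqrt\Lambda$, where

$$\Lambda(g,K')=\psi_{K'}\big(\min\{x_*,x_g\}\big).$$

This function is $C^1$, including where $x_g=x_*$, because $\psi_{K'}'(x_*)=0$.

In both cases, $N^{-1/2}\big(\sqrt n\langle\mathbf M,\mathbf T_r\rangle,\Gamma(\mathbf T_r)\big)$ is a subgradient of $F_N$ at $(1,K_N^{1/2})$. It converges to the gradient of $\sqrt{r\Lambda}$ at $(1,K^{1/2})$. This follows from Theorem 24.5 of Rockafellar (1970), applied along subsequences on which $F_N$ converges almost surely. Therefore

$$\langle\mathbf M,\mathbf T_r\rangle\to\frac{g\,\partial_g\Lambda}{\sqrt{\rho\Lambda}},\qquad\Theta\to\sqrt{\frac r{\rho\Lambda}}\;\nabla_{K'}\Lambda.$$

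Since $\partial_gx_g=-x_g^2/c_1$, we have $\partial_g\Lambda=\alpha$. This gives $m$.

The function $\Lambda$ is invariant under simultaneous permutations of the rows and columns of $K'$. The off-diagonal entries of its gradient at $K$ are thus equal. So $\mu_t=m+\vartheta S_t+o_P(1)$ uniformly in $t$, with $\vartheta=\sqrt{r/(\rho\Lambda)}\,\langle K-I,\nabla_{K'}\Lambda\rangle$.

In the direction $K-I$, the derivatives of $\kappa_1$, $\kappa_2$ and $x_g$ are $\rho(L-1)$, $-\rho$ and $-\rho(L-1)x_g^2$. Hence

$$\langle K-I,\nabla_{K'}\Lambda\rangle=\rho(L-1)\Big\{c_1\alpha+\frac{c_2}L\Big[\frac1{(1-x\kappa_1)^2}-\frac1{(1-x\kappa_2)^2}\Big]\Big\}.$$

Lemma A.1 concludes the proof. □

### A.6. Proof of Proposition 5.6

All constants $C$ in this proof are independent of $L$.

**Step 1: a good fit with small norm.** Condition on the split. Choose orthonormal vectors $f_0,\dots,f_L\in\mathbb R^s$, and let the unit time vector $v$ have blocks $v_l=(f_0+f_l)/\sqrt{2L}$. Contract each training window with $v$ along time, and with fixed unit vectors along the middle modes. The resulting design matrix $\Phi\in\mathbb R^{n\times p_1}$ has independent $\mathcal N(0,\Sigma)$ columns, where

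$$\Sigma=\tfrac12(I+BB^\top),\qquad B_{t\tau}=L^{-1/2}\,\mathbb 1\{0\le\tau-t<L\}.$$

Note that $\operatorname{tr}\Sigma=n$ and $\|\Sigma\|\le L$. Each $u\in\mathbb R^{p_1}$ defines rank-one weights with objective $\|\Phi u-y\|^2+\lambda\|u\|^2$.

Give each of the $N+o(N)$ recorded frames the label $\eta_\tau$ of its trial. Then $y=L^{-1/2}B\eta$. So $z=\Sigma^{-1/2}y$ satisfies

$$\|z\|^2\le2\|\eta\|^2/L=(2+o(1))N/L.$$

In case (a), write $\Phi=\Sigma^{1/2}G$ with $G$ standard. Set $h=G^\top z/\|z\|$ and $u=\|z\|h/\|h\|^2$. Then $\|u\|^2\le(2+o_P(1))/(c_1L)$. Moreover $\Phi u-y=\|u\|\Sigma^{1/2}\zeta$, where $\zeta$ is standard Gaussian on $z^\perp$. The objective is at most $(1+o_P(1))(n+\lambda)\|u\|^2$.

In case (b), take the minimum-norm solution of $\Phi u=y$. Its squared norm $y^\top(\Phi\Phi^\top)^{-1}y$ has the law of $\|z\|^2/\chi^2_{p_1-n+1}$. It is at most $C/L$ w.h.p.

In both cases $J(\mathbf W_{\lambda,r})\le C\lambda/L$ w.h.p., and $\lambda\le CN$. Hence, w.h.p.,

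$$\|\mathbf W_{\lambda,r}\|\le\frac C{\sqrt L},\qquad\sum_t\xi_t\big(y_t-\langle\mathbf W_{\lambda,r},\mathbf X_t\rangle\big)^2\le\frac{CN}L.\tag{10}$$

**Step 2: from training to test windows.** We now use the randomness of the split, as in transductive learning (El-Yaniv & Pechyony, 2009). Let

$$\varphi_t(\mathbf T)=\min\big\{1,(1-y_t\langle\mathbf T,\mathbf X_t\rangle)_+\big\}.$$

This loss lies between the error indicator and $|y_t-\langle\mathbf T,\mathbf X_t\rangle|$. With the constant of (10), define

$$\Xi=\sup\Big\{\Big|\sum_{t\in\mathcal I}(\rho-\xi_t)\varphi_t(\mathbf T)\Big|:\ \mathbf T\in\mathcal T_r,\ \|\mathbf T\|\le C/\sqrt L\Big\}.$$

Use the identity $\rho(1-\xi_t)=(1-\rho)\xi_t+(\rho-\xi_t)$ and Cauchy–Schwarz. On the event (10),

$$\rho(N-n)\,\hat{\mathcal E}(\mathbf W_{\lambda,r})\le CN/\sqrt L+\Xi.\tag{11}$$

Let $\epsilon_t$ be independent uniform signs. Symmetrization and contraction, applied to $\varphi_t-1$ conditionally on the recording, give

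$$\mathbb E\,\Xi\le\sqrt N+\frac C{\sqrt L}\,\mathbb E\Big\|\sum_{t\in\mathcal I}\epsilon_t\mathbf X_t\Big\|_{(r)}.$$

Given the signs, the last sum has the law of $\sqrt N\,\mathbf YK_\epsilon^{1/2}$, as in (3). Here $(K_\epsilon)_{ll'}=N^{-1}\sum_t\epsilon_t\epsilon_{t+l-l'}$, with $\epsilon_t=0$ outside $\mathcal I$. Since the signs are independent, $\mathbb E\|K_\epsilon-I\|\to0$.

By (1) and Theorem 4.1, $\limsup_N\mathbb E\,\Xi/N\le C/\sqrt L$. The proposition follows from (11), because $n/N\to\rho$ and $\hat{\mathcal E}\le1$. □
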